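# Where the Ding–Tan Coercivity Condition Cannot Be Weakened

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coercivity hypothesis of Ding and Tan makes the solution set of a generalized variational inequality of monotone type nonempty and compact. We prove that the converse holds on all closed convex subsets of a Banach space if and only if the space has Corson's property (C) and a weak\* separable dual. For the older hypothesis of Fan type, the converse holds exactly in separable reflexive spaces. The weakly compact version of the Ding–Tan hypothesis has a converse in a nonreflexive weakly compactly generated space exactly when the density of the space is below the bounding number. For $c_0(\omega_1)$ this is undecidable in ZFC. Every failure is witnessed by a single-valued, norm continuous, monotone operator whose inequality has exactly one solution.

## 1. INTRODUCTION

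Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $B_E$. Let $X$ be a nonempty closed convex subset of $E$, let $h:X\to\mathbb R$ be convex and lower semi-continuous, and let $T$ assign a nonempty subset of $E^*$ to each point of $X$. We denote by $\Sigma$ the set of those $y\in X$ which satisfy

$$\sup_{w\in T(y)}\langle w,y-x\rangle\le h(x)-h(y)\tag{1}$$

for all $x\in X$. Put

$$\phi(x,y)=\sup_{u\in T(x)}\langle u,y-x\rangle+h(y)-h(x),$$
$$\psi(x,y)=\inf_{w\in T(y)}\langle w,y-x\rangle+h(y)-h(x).$$

We call $(X,T,h)$ *admissible* if $T$ is lower semi-continuous along line segments to the weak\* topology, and $\phi(x,y)>0$ implies $\psi(x,y)>0$. This implication holds for every monotone $T$.

Let $\tau$ be the norm topology $s$ or the weak topology $w$. Ding and Tan [8, Theorems 2 and 3] proved that an admissible triple has a solution under the following condition.

> $(\mathrm D_\tau)$ There are nonempty $\tau$-compact sets $X_0,K\subset X$, with $X_0$ convex, such that every $y\in X\setminus K$ satisfies $\phi(x,y)>0$ for some $x\in\operatorname{co}(X_0\cup\{y\})$.

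In the earlier work of Allen [1], Tan [18] and Fan [10], the point $x$ must come from a fixed compact convex set. This leads to a stronger condition.

> $(\mathrm F_\tau)$ The same as $(\mathrm D_\tau)$, but with $x\in X_0$.

Each condition implies that $\Sigma$ is nonempty and $\tau$-compact. We say that the condition is *exact in $E$* if the converse holds for every admissible triple in $E$. An exact condition cannot be weakened without losing that conclusion.

Necessity results for coercivity conditions are due to Crouzeix [6] in finite dimensions and to Daniilidis and Hadjisavvas [7] in reflexive spaces; see also Hirano and Takahashi [12]. We treat arbitrary Banach spaces. We first construct two kinds of monotone operators, and use them to produce uniquely solvable inequalities which are not coercive. Matching positive results then give the following, in the terminology of Section 2.

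* $(\mathrm D_s)$ is exact in $E$ if and only if $E$ has property (C) and $E^*$ is weak\* separable (Theorem 4).
* If $\mathfrak b=\omega_1$, then $(\mathrm D_w)$ is exact precisely in those spaces and in the reflexive ones. If $\mathfrak b>\omega_1$, this description is false (Theorem 5 and Corollary 3).
* $(\mathrm F_w)$ is exact precisely in reflexive spaces, and $(\mathrm F_s)$ precisely in separable reflexive spaces (Theorem 6).

## 2. PRELIMINARIES

The space $E$ has Corson's *property* (C) [5] if every family of closed convex subsets of $E$ with empty intersection has a countable subfamily with empty intersection. Separable spaces have this property.

A subset of $E^*$ is *total* if it separates the points of $E$. Let $d^*(E)$ be the least cardinality of a total set. Thus $E^*$ is weak\* separable exactly when $d^*(E)$ is countable. We write $\operatorname{dens}E$ for the least cardinality of a norm dense subset of $E$. The space is *weakly compactly generated* (WCG) if it is the closed linear span of a weakly compact set.

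Let $\mathbb N=\{1,2,\dots\}$. A family in $\mathbb N^{\mathbb N}$ is *unbounded* if no single sequence eventually dominates each of its members. The *bounding number* $\mathfrak b$ is the least cardinality of an unbounded family. It is uncountable, and each of $\mathfrak b=\omega_1$ and $\mathfrak b>\omega_1$ is consistent relative to ZFC [3].

We use two standard facts [9]. The closed convex hull of a $\tau$-compact set is $\tau$-compact (Mazur, Krein). A weakly closed set is weakly compact if, for each $\varepsilon>0$, it lies in $W_\varepsilon+\varepsilon B_E$ with $W_\varepsilon$ weakly compact (Grothendieck).

From [8] we need only Lemma 3 and Theorems 2 and 3, which give the following.

**THEOREM A.** *Let $(X,T,h)$ be admissible.*

(i) *If $L\subset X$ is convex, $y\in L$, and $\phi(x,y)\le0$ for all $x\in L$, then* (1) *holds for all $x\in L$.*

(ii) *If $(\mathrm D_s)$ or $(\mathrm D_w)$ holds, then $\Sigma\ne\emptyset$.*

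The next result is due to James [13].

**THEOREM B.** *If $E$ is not reflexive, there are bounded sequences $(y_n)$ in $E$ and $(f_k)$ in $E^*$ with $f_k(y_n)=1$ for $k\le n$ and $f_k(y_n)=0$ for $k>n$.*

Given these sequences and $\sigma\in\mathbb N^{\mathbb N}$, put $z_\sigma=\sum_n2^{-n}y_{\sigma(n)}$. Then

$$f_k(z_\sigma)=\sum_{n:\ \sigma(n)\ge k}2^{-n}.\tag{2}$$

Let $\Lambda$ be the set of $x\in E$ for which $(f_k(x))_k$ is nonincreasing and tends to $0$. As $(f_k)$ is bounded, $\Lambda$ is a closed convex cone. It contains all $y_n$ and $z_\sigma$. By Dini's theorem,

$$\max_A f_k\downarrow0\quad\text{for every nonempty weakly compact }A\subset\Lambda.\tag{3}$$

For an admissible triple and $x\in X$, let $M(x)=\{y\in X:\phi(x,y)\le0\}$. This set is closed and convex.

**LEMMA 1.** *Let $(X,T,h)$ be admissible, and let $y,z\in X$.*

(i) *$\Sigma=\bigcap_{x\in X}M(x)$.*

(ii) *If $\psi(z,y)>0$, then $\phi(x,y)>0$ for some $x\in[z,y]$.*

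(iii) *If $\psi(z,y)>0$, $p\in\Sigma$ and $0<t\le1$, then $\psi(p+t(z-p),y)>0$.*

(iv) *If $\Sigma\neq\emptyset$, $y\notin\Sigma$ and $\varepsilon>0$, then $\phi(x,y)>0$ for some $x\in X$ with $\operatorname{dist}(x,\Sigma)<\varepsilon$.*

*Proof.* A solution $y$ has $\psi(x,y)\le0$, hence $\phi(x,y)\le0$, for all $x$. The reverse inclusion in (i) is Theorem A(i) with $L=X$. Taking $L=[z,y]$ gives (ii). For (iii), note that $\psi(\cdot,y)$ is concave and that $\psi(p,y)=-\phi(y,p)\ge0$.

To prove (iv), join a point of $\Sigma$ to $y$ by a segment, and let $p$ be the last point of $\Sigma$ on it. Choose $y'\in(p,y]$ with $\|y'-p\|<\varepsilon/2$. Since $y'\notin\Sigma$, some $z'\in X$ has $\psi(z',y')>0$. By concavity and $\psi(y',y')=0$, we may move $z'$ towards $y'$ so that $\|z'-y'\|<\varepsilon/2$. By (ii), $y'\notin M(x)$ for some $x\in[z',y']$. The convex set $M(x)$ contains $p$, so it cannot contain $y$. Also $\|x-p\|<\varepsilon$. ∎

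By (i), $\Sigma$ is closed and convex, and under $(\mathrm D_\tau)$ it lies in $K$. With Theorem A(ii), this shows that $(\mathrm D_\tau)$ makes $\Sigma$ nonempty and $\tau$-compact.

**LEMMA 2.** *Let $(X,T,h)$ be admissible with $\Sigma\ne\emptyset$. Suppose that $\Sigma=\bigcap_{x\in D}M(x)$, where $D$ is covered by countably many $\tau$-compact sets $A_n\subset X$. Then there is a nonempty $\tau$-compact convex $X_0\subset X$ such that every $y\in X\setminus\Sigma$ satisfies $\phi(x,y)>0$ for some $x\in\operatorname{co}(X_0\cup\{y\})$.*

*Proof.* Fix $p\in\Sigma$ and choose $t_n\in(0,1]$ with $t_n(A_n-p)\subset n^{-1}B_E$. The set

$$A=\{p\}\cup\bigcup_n\bigl(p+t_n(A_n-p)\bigr)$$

is $\tau$-compact, since each $\tau$-neighborhood of $p$ contains all but finitely many of its pieces. Let $X_0\subset X$ be its closed convex hull. If $y\in X\setminus\Sigma$, then $\phi(z,y)>0$, hence $\psi(z,y)>0$, for some $z\in D$. By Lemma 1(iii), $\psi(z',y)>0$ for some $z'\in A$. Now apply Lemma 1(ii). ∎

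The next lemma rests on an argument of Pol [16], which we include.

**LEMMA 3.** *If $E$ fails* (C), *there are bounded families $(y_\alpha)_{\alpha<\omega_1}$ in $E$ and $(f_\alpha)_{\alpha<\omega_1}$ in $E^*$, a functional $m\in E^*$, and a constant $L$ such that*

$$m(y_\beta)=1,\qquad f_\alpha(y_\beta)=0\ \ (\beta<\alpha),\qquad 1\le f_\alpha(y_\beta)\le L\ \ (\beta\ge\alpha).$$

*Proof.* Call a family of nonempty closed convex sets *free* if it is closed under countable intersections and has empty intersection. A free family exists because (C) fails. If a closed ball meets every member of a free family, the traces on that ball again form a free family. Some ball $nB_E$ meets every member, since otherwise a countable intersection would be empty. So there is a free family $\mathcal C_0$ inside a bounded set.

As long as some closed ball $U_n$ of radius $1/n$ meets every member of $\mathcal C_{n-1}$, let $\mathcal C_n$ be the family of traces on $U_n$. If this never stopped, the nonempty closed sets $U_1\cap\dots\cap U_n$ would have a common point, by completeness. That point would be at distance zero from every member of $\mathcal C_0$, which is impossible. Hence there are $\varepsilon>0$ and a free family $\mathcal C$, inside a bounded set, such that each closed ball of radius $\varepsilon$ misses a member of $\mathcal C$. Taking countable intersections, we see that each separable subspace is at distance at least $\varepsilon$ from some member.

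Choose recursively $C_\alpha\in\mathcal C$ and $y_\alpha\in C_\alpha$, so that the sets $C_\alpha$ decrease and $C_\alpha$ is at distance at least $\varepsilon$ from $Y_\alpha=\operatorname{span}\{y_\beta:\beta<\alpha\}$. Separating $C_\alpha$ from $Y_\alpha+\varepsilon\operatorname{int}B_E$ gives $f_\alpha$ of norm $1/\varepsilon$ with $f_\alpha=0$ on $Y_\alpha$ and $f_\alpha\ge1$ on $C_\alpha$.

Put $m=f_0$ and $c=\sup_\beta m(y_\beta)$, so that $1\le m(y_\beta)\le c$. Replacing $y_\beta$ by $y_\beta/m(y_\beta)$ and $f_\alpha$ by $cf_\alpha$ gives the required families. ∎

We also need the known transfinite form of Mazur's construction of basic sequences; compare [11].

**LEMMA 4.** *Let $\kappa\le d^*(E)$ be an uncountable cardinal, $Y$ a closed separable subspace of $E$, and $G\subset E^*$ a countable set. There is a biorthogonal system $(e_\alpha,e_\alpha^*)_{\alpha<\kappa}$ such that*

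(i) *$\|e_\alpha\|=1$ and $\|e_\alpha^*\|\le2$;*

(ii) *$e_\alpha^*$ vanishes on $Y$, and each member of $G$ vanishes at $e_\alpha$;*

(iii) *the $e_\alpha^*$ separate the points of the closed span of the $e_\alpha$.*

*Proof.* Given $e_\beta$ for $\beta<\alpha$, let $Y_\alpha$ be the closed span of $Y$ and these vectors. For $\alpha<\kappa$, choose $N_\alpha\subset B_{E^*}$, of cardinality at most $|\alpha|+\aleph_0$, with $\|y\|=\sup_{f\in N_\alpha}|f(y)|$ on $Y_\alpha$. The set $G\cup\bigcup_{\beta\le\alpha}N_\beta$ has cardinality less than $\kappa$, so it annihilates a unit vector $e_\alpha$.

We have $\|y\|\le\|y+z\|$ for $y\in Y_\alpha$ and $z\in\operatorname{span}\{e_\beta:\beta\ge\alpha\}$. Thus, for $\alpha\le\kappa$, there is a projection $P_\alpha$ of $Y_\kappa$ onto $Y_\alpha$, of norm at most one, which annihilates $e_\beta$ for $\beta\ge\alpha$. Define $e_\alpha^*$ by $(P_{\alpha+1}-P_\alpha)x=e_\alpha^*(x)e_\alpha$, and extend it to $E$ with the same norm. This gives a biorthogonal system satisfying (i) and (ii).

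For a limit ordinal $\gamma\le\kappa$ we have $P_\alpha x\to P_\gamma x$ as $\alpha\uparrow\gamma$, since this holds on a dense subspace. If $x$ lies in the closed span of the $e_\alpha$ and all $e_\alpha^*(x)$ vanish, then $P_0x=0$. Transfinite induction now gives $x=P_\kappa x=0$. ∎

## 3. TWO MONOTONE OPERATORS

The first construction runs through a well-ordered family of affine functions, and weights each by the amount by which it exceeds all earlier ones. The weights resemble those in the usual construction of a partition of unity from a well-ordered cover. No smoothness of $E$ is needed.

**LEMMA 5.** *Let $\lambda$ be an ordinal. For $\alpha<\lambda$ let $a_\alpha(x)=g_\alpha(x)+c_\alpha$, where $g_\alpha\in E^*$, $c_\alpha\in\mathbb R$ and $\sup_\alpha(\|g_\alpha\|+|c_\alpha|)<\infty$. Put*

$$q_\alpha(x)=\sup\bigl(\{0\}\cup\{a_\beta(x):\beta<\alpha\}\bigr)\qquad(\alpha\le\lambda),$$
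$$\mu_\alpha=q_{\alpha+1}-q_\alpha,\qquad Rx=\sum_{\alpha<\lambda}\mu_\alpha(x)g_\alpha.$$

*Then the following hold.*

(i) *$\mu_\alpha\ge0$ and $\sum_{\beta<\alpha}\mu_\beta=q_\alpha$. If $\mu_\alpha(x)>0$, then $a_\alpha(x)=q_{\alpha+1}(x)>0$.*

(ii) *$R:E\to E^*$ is monotone, norm-to-norm continuous, and bounded on bounded sets.*

*Proof.* The summation formula follows by transfinite induction, because $q_\alpha=\sup_{\beta<\alpha}q_\beta$ at limit ordinals. The rest of (i) is immediate. The functions $q_\alpha$ are Lipschitz. In particular, the series for $Rx$ converges absolutely and $R$ is bounded on bounded sets.

Let $x_n\to x$. As in Scheffé's lemma,

$$\sum_\alpha|\mu_\alpha(x)-\mu_\alpha(x_n)|=2\sum_\alpha\bigl(\mu_\alpha(x)-\mu_\alpha(x_n)\bigr)^++q_\lambda(x_n)-q_\lambda(x).$$

Each term of the sum on the right tends to zero and is at most $\mu_\alpha(x)$. By dominated convergence the right side tends to zero. Hence $\|Rx_n-Rx\|\to0$.

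For $x,y\in E$ we have

$$\langle Rx,y-x\rangle=\sum_\alpha\mu_\alpha(x)\bigl(a_\alpha(y)-a_\alpha(x)\bigr).\tag{4}$$

By (i), this is at most $\sum_\alpha\mu_\alpha(x)(q_{\alpha+1}(y)-q_{\alpha+1}(x))$. Interchange $x$ and $y$ and add. With the absolutely summable family $\nu_\alpha=\mu_\alpha(x)-\mu_\alpha(y)$, we obtain

$$\langle Rx-Ry,x-y\rangle\ge\sum_\alpha\nu_\alpha\sum_{\beta\le\alpha}\nu_\beta=\frac12\Bigl(\sum_\alpha\nu_\alpha\Bigr)^2+\frac12\sum_\alpha\nu_\alpha^2\ge0.\qquad∎$$

Call $(X,T)$ a *regular pair* if $X$ is closed and convex, $T:X\to E^*$ is single-valued, monotone and norm-to-norm continuous with bounded range, and $\Sigma=\{0\}$ for $h=0$. Then $(X,T,0)$ is admissible, and

$$\phi(x,y)=\langle Tx,y-x\rangle\le\langle Ty,y-x\rangle=\psi(x,y).$$

Consequently, if a regular pair satisfies $(\mathrm D_\tau)$ with the sets $X_0$ and $K$, then

$$y\in K\quad\text{whenever $y\in X$ and $Ty$ vanishes on }X_0\cup\{y\}.\tag{5}$$

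The second construction sums copies of the monotone operator associated, as in Rockafellar [17], with the saddle function $a^2b$ on $\mathbb R\times[0,\infty)$.

**LEMMA 6.** *Let $u_i,v_i\in E$ and $\xi_i,\eta_i\in E^*$ for $i\in I$, and let $m\in E^*$. Suppose that*

(a) *the families $(v_i)$, $(\xi_i)$ and $(\eta_i)$ are bounded;*

(b) *$\xi_i(u_j)=\eta_i(v_j)=\delta_{ij}$, $\xi_i(v_j)=\eta_i(u_j)=0$, $m(u_i)=0$ and $m(v_i)=1$;*

(c) *the $\xi_i$ separate the points of the closed span $U$ of the $u_i$.*

*Let $X$ be the closed convex hull of $0$ and all $u_i,v_i$, and put*

$$Tx=m(x)m+\sum_i\bigl(2\xi_i(x)\eta_i(x)\,\xi_i-\xi_i(x)^2\,\eta_i\bigr).$$

*Then $(X,T)$ is a regular pair and $T$ is Lipschitz. If $(\mathrm D_\tau)$ holds with $X_0$ and $K$, then $u_i\in K$ whenever $\eta_i$ vanishes on $X_0$.*

*Proof.* The following inequalities hold at the generators and define closed convex sets, so they hold on $X$:

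$$\xi_i,\eta_i\ge0,\quad\sum_i\xi_i\le1,\quad\sum_i\eta_i\le m\le1,\quad\operatorname{dist}(x,U)\le m(x)\sup_i\|v_i\|.\tag{6}$$

Hence $T$ is well defined and has bounded range.

For $x,x'\in X$ write $a_i=\xi_i(x)$ and $b_i=\eta_i(x)$, and define $a_i',b_i'$ likewise. Let $L$ bound the norms of all $\xi_i,\eta_i$. By (6), both $\sum|a_ib_i-a_i'b_i'|$ and $\sum|a_i^2-a_i'^2|$ are at most $2L\|x-x'\|$. So $T$ is Lipschitz. Expanding gives

$$\langle Tx-Tx',x-x'\rangle=m(x-x')^2+\sum_i(a_i-a_i')^2(b_i+b_i')\ge0.$$

Since $T0=0$, the origin is a solution. If $x$ is any solution, then

$$0\ge\langle Tx,x\rangle=m(x)^2+\sum_i a_i^2b_i.$$

Thus $m(x)=0$, and (6) gives $x\in U$ and $b_i=0$ for all $i$. Next, $0\le\langle Tx,v_i-x\rangle=-a_i^2$ for all $i$. By (c), $x=0$.

Finally, $Tu_i=-\eta_i$, so the last assertion follows from (5). ∎

## 4. NON-COERCIVE VARIATIONAL INEQUALITIES

The first example is modelled on Wald's game, in which the player who names the larger number wins. Here the numbers are countable ordinals.

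**THEOREM 1.** *If $E$ fails property* (C), *there is a regular pair $(X,T)$ in $E$, with $X$ bounded, which violates $(\mathrm D_w)$.*

*Proof.* Take $y_\alpha,f_\alpha,m,L$ from Lemma 3. Let $Q$ be the closed convex hull of the $y_\alpha$, and let

$$X=\{tb:0\le t\le1,\ b\in Q\}.$$

This set is closed, bounded and convex, and $m(tb)=t$. We proceed in four steps.

(i) *For every weakly compact $A\subset X$, all $f_\gamma$ with $\gamma$ sufficiently large vanish on $A$.*

This holds for a single point, because that point lies in the closed span of countably many $y_\beta$. Checking on the $y_\beta$ also shows that

$$0\le f_\gamma\le Lf_\alpha\quad\text{on }X\qquad(\alpha\le\gamma).$$

If the assertion failed for $A$, there would be $\delta>0$ with $\max_Af_\gamma\ge\delta$ for uncountably many $\gamma$. The weakly closed sets $A\cap\{f_\alpha\ge\delta/L\}$, $\alpha<\omega_1$, would then have the finite intersection property. A common point of these sets contradicts the case of a single point.

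(ii) *The operator.*

Let $R$ be given by Lemma 5 for $a_\alpha=1-f_\alpha$, $\alpha<\omega_1$. Define

$$T(tb)=t\bigl(Rb-\langle Rb,b\rangle m\bigr)\qquad(0\le t\le1,\ b\in Q).$$

Since $R$ is continuous and bounded on $Q$, the map $T$ has bounded range and is continuous on $X$, including at $0$. For $x=tb$ and $x'=t'b'$,

$$\langle Tx,x'\rangle=tt'\langle Rb,b'-b\rangle.\tag{7}$$

Hence $\langle Tx,x\rangle=0$, and

$$\langle Tx-Tx',x-x'\rangle=tt'\langle Rb-Rb',b-b'\rangle\ge0.$$

(iii) *The origin is the only solution.*

It is a solution because $T0=0$. Let $x=tb$ with $t>0$. By (i), $a_\alpha(b)=1$ for large $\alpha$. So the countable set $S=\{\alpha:\mu_\alpha(b)>0\}$ is nonempty. Choose $\beta<\omega_1$ above $S$. For $\alpha\in S$ we have $a_\alpha(y_\beta)\le0<a_\alpha(b)$. By (7) and (4),

$$\langle Tx,y_\beta-x\rangle=t\langle Rb,y_\beta-b\rangle<0.$$

Thus $x\notin\Sigma$.

(iv) *Condition $(\mathrm D_w)$ fails.*

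We have $a_\alpha(y_\beta)\le0$ for $\alpha\le\beta$, and $a_\alpha(y_\beta)=1$ for $\alpha>\beta$. So the only nonzero weight at $y_\beta$ is $\mu_{\beta+1}(y_\beta)=1$. As $f_{\beta+1}(y_\beta)=0$, it follows that $Ty_\beta=-f_{\beta+1}$.

Suppose that $(\mathrm D_w)$ holds with $X_0$ and $K$. By (i), choose $\beta$ such that $f_\beta$ and $f_{\beta+1}$ vanish on $X_0\cup K$. Then (5) gives $y_\beta\in K$, which contradicts $f_\beta(y_\beta)\ge1$. ∎

A second obstruction appears when many functionals are needed to separate points.

**THEOREM 2.** (i) *If $E^*$ is not weak\* separable, there is a regular pair in $E$, with $X$ bounded and $T$ Lipschitz, which violates $(\mathrm D_s)$.*

(ii) *If $E$ is not reflexive and $d^*(E)\ge\mathfrak b$, there is a regular pair in $E$, with $T$ Lipschitz, which violates $(\mathrm D_w)$.*

*Proof.* (i) Choose $z\in E$ and $m\in E^*$ with $m(z)=1$. Apply Lemma 4 with $\kappa=\omega_1$, $Y=\mathbb Rz$ and $G=\{m\}$. Split the resulting vectors into two disjoint families $(e_i')$ and $(e_i'')$, each indexed by $\omega_1$, with coordinate functionals $\xi_i$ and $\eta_i$. Lemma 6 applies to $u_i=e_i'$ and $v_i=e_i''+z$, and $X$ is bounded.

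Suppose that $(\mathrm D_s)$ holds. The separable set $X_0\cup K$ lies in the closed span of countably many of the $u_j,v_j$. So, for some $i$, both $\xi_i$ and $\eta_i$ vanish on it. Lemma 6 gives $u_i\in K$, although $\xi_i(u_i)=1$.

(ii) Take $(y_n)$ and $(f_k)$ from Theorem B. Let $\mathcal B\subset\mathbb N^{\mathbb N}$ be unbounded and of cardinality $\mathfrak b$, and put $I=\mathbb N\times\mathcal B$. Apply Lemma 4 with $\kappa=\mathfrak b$, with $Y$ the closed span of the $y_n$, and with $G=\{f_k:k\in\mathbb N\}$. Split the vectors into disjoint families $(e_i')_{i\in I}$ and $(e_i'')_{i\in I}$. Put $m=f_1$ and, for $i=(j,\sigma)$,

$$u_i=je_i',\qquad\xi_i=j^{-1}(e_i')^*,\qquad v_i=e_i''+z_\sigma,\qquad\eta_i=(e_i'')^*.$$

Lemma 6 gives a regular pair $(X,T)$. Checking on the generators, we find that $X\subset\Lambda$ and

$$f_k(x)\ge f_k(z_\sigma)\,\eta_{(j,\sigma)}(x)\qquad(x\in X).\tag{8}$$

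Suppose that $(\mathrm D_w)$ holds with $X_0$ and $K$. By (3), there is $\rho\in\mathbb N^{\mathbb N}$ such that $f_k\le4^{-n}$ on $X_0$ whenever $k\ge\rho(n)$. Choose $\sigma\in\mathcal B$ with $\sigma(n)\ge\rho(n)$ for infinitely many $n$. For these $n$, all $j$, and all $x\in X_0$, (2) and (8) give

$$0\le2^{-n}\eta_{(j,\sigma)}(x)\le f_{\sigma(n)}(x)\le4^{-n}.$$

Hence $\eta_{(j,\sigma)}$ vanishes on $X_0$ for every $j$. By Lemma 6, $K$ contains every $u_{(j,\sigma)}$. These vectors have norm $j$, so $K$ is unbounded, a contradiction. ∎

For conditions of Fan type, the failure of reflexivity is already enough.

**THEOREM 3.** *If $E$ is not reflexive, there is a regular pair in $E$, with $X$ bounded and separable, which violates $(\mathrm F_w)$.*

*Proof.* Take $(y_n)$ and $(f_k)$ from Theorem B. Put $m=f_1$, and let $X\subset\Lambda$ be the closed convex hull of $0$ and the $y_n$. On $X$ we have $\|x\|\le m(x)\sup_n\|y_n\|$, so $m(x)>0$ for $x\ne0$.

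Enumerate $\mathbb N^2$ as $(n_i,k_i)_{i<\omega}$, and set

$$a_i=\varepsilon_i\bigl(m-2^{n_i}f_{k_i}-2^{-n_i}\bigr).$$

Here the $\varepsilon_i>0$ are so small that the linear parts tend to zero in norm and the constant terms tend to zero. Then $a_i\to0$ uniformly on $X$. Let $T$ be the restriction to $X$ of the operator of Lemma 5. Call $i$ *active at $x$* if $\mu_i(x)>0$.

No index is active at $0$, so $T0=0$. If $x\in X\setminus\{0\}$, choose $n$ with $2^{-n}<m(x)$, and then $k$ with $2^nf_k(x)<m(x)-2^{-n}$. This shows that some $a_i(x)$ is positive, so some index is active at $x$.

Let $A\subset X\setminus\{0\}$ be weakly compact. It is covered by the weakly open sets $\{a_i>1/r\}$, where $i<\omega$ and $r\in\mathbb N$. Hence $q_J\ge\delta$ on $A$ for some $J<\omega$ and $\delta>0$. An index $i\ge J$ with $\sup_Xa_i<\delta$ is active nowhere on $A$. Thus only finitely many indices are active at points of $A$.

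Now let $X_0\subset X$ be weakly compact. An index with $n_i=n$ can be active only where $m>2^{-n}$. Apply the preceding paragraph to $X_0\cap\{m\ge2^{-n}\}$ for each $n$. We obtain $\rho\in\mathbb N^{\mathbb N}$ such that $k_i\le\rho(n_i)$ whenever $i$ is active somewhere on $X_0$. If $\sigma\ge\rho$, then (2) gives $m(z_\sigma)=1$ and $2^{n_i}f_{k_i}(z_\sigma)\ge1$ for these $i$, so $a_i(z_\sigma)<0$. By (4),

$$\langle Tx,z_\sigma-x\rangle\le0\quad\text{for all }x\in X_0,\text{ with strict inequality if }x\ne0.\tag{9}$$

Note that $z_\sigma\in X$. Taking $X_0=\{x\}$ in (9) shows that no $x\ne0$ is a solution. So the pair is regular.

Finally, let $X_0$ and $K$ be any nonempty weakly compact subsets of $X$. By (3), $f_k<1$ on $K$ for some $k$. Put $\sigma(n)=\max\{\rho(n),k\}$. Then $f_k(z_\sigma)=1$, so $z_\sigma\notin K$. By (9), $\phi(x,z_\sigma)\le0$ for all $x\in X_0$. Thus $(\mathrm F_w)$ fails. ∎

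## 5. EXACT COERCIVITY CONDITIONS

For the norm topology, Theorems 1 and 2(i) describe the only obstructions.

**THEOREM 4.** *For a real Banach space $E$, the following are equivalent.*

(a) *$E$ has property* (C) *and $E^*$ is weak\* separable.*

(b) *Every admissible triple with nonempty weakly compact $\Sigma$ satisfies $(\mathrm D_w)$ with $K=\Sigma$ and with $X_0$ norm compact.*

(c) *$(\mathrm D_s)$ is exact in $E$.*

(d) *Every regular pair with $X$ bounded satisfies $(\mathrm D_s)$.*

*Proof.* The implications (b)⇒(c)⇒(d) are clear. Since $(\mathrm D_s)$ implies $(\mathrm D_w)$, Theorems 1 and 2(i) give (d)⇒(a).

Assume (a), and let $\Sigma$ be nonempty and weakly compact. Take a countable total set $G\subset E^*$. The convex set $\Sigma$ is compact in the Hausdorff locally convex topology induced by $G$. Hence each $y\in E\setminus\Sigma$ satisfies $g(y)>r>\max_\Sigma g$ for some $g\in\operatorname{span}G$ and some rational $r$. As $\Sigma$ is bounded, we may take $g$ to have rational coefficients. Therefore

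$$E\setminus\Sigma\ \text{ is a countable union of closed half-spaces }H_k.\tag{10}$$

For each $k$, the closed convex sets $M(x)\cap H_k$, $x\in X$, have empty intersection by Lemma 1(i). By (C), countably many of them already have empty intersection. Collecting these points $x$ over all $k$ gives a countable $D\subset X$ with $\Sigma=\bigcap_{x\in D}M(x)$. Lemma 2, with $\tau=s$ and singletons $A_n$, gives (b). ∎

In particular, the coercivity hypothesis of [8, Theorem 3] is necessary for a nonempty compact solution set on every closed convex subset of a separable Banach space. Unlike the converses in [6, 7], this needs no local compactness or local weak compactness of $X$.

**THEOREM 5.** (i) *Condition $(\mathrm D_w)$ is exact in $E$ in each of the following cases:*

&emsp;(a) *$E$ is reflexive;*

&emsp;(b) *$E$ has property* (C) *and $E^*$ is weak\* separable;*

&emsp;(c) *$E$ is WCG and $\operatorname{dens}E<\mathfrak b$.*

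(ii) *If $(\mathrm D_w)$ is exact in $E$, then $E$ has property* (C), *and either $E$ is reflexive or $d^*(E)<\mathfrak b$.*

*Proof.* Part (ii) follows from Theorems 1 and 2(ii). For (i), let $\Sigma$ be nonempty and weakly compact.

In case (a), the set $X_0=\{x\in X:\operatorname{dist}(x,\Sigma)\le1\}$ is convex and weakly compact. By Lemma 1(iv), even $(\mathrm F_w)$ holds with this $X_0$ and $K=\Sigma$. Case (b) is contained in Theorem 4.

In case (c), the relatively open sets $X\setminus M(x)$ cover the metric space $X\setminus\Sigma$, which has a base of cardinality less than $\mathfrak b$. So $\Sigma=\bigcap_{x\in D}M(x)$ for some $D\subset X$ with $|D|<\mathfrak b$. Let $W$ be a symmetric, convex, weakly compact set with dense linear span. For $x\in D$ choose $\sigma_x\in\mathbb N^{\mathbb N}$ with $x\in\sigma_x(n)W+2^{-n}B_E$ for all $n$. Some $\rho$ eventually dominates every $\sigma_x$. Hence $D$ is covered by the sets

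$$A_N=X\cap\bigcap_{n\ge N}\bigl(\rho(n)W+2^{-n}B_E\bigr)\qquad(N\in\mathbb N).$$

They are weakly closed, and so weakly compact by Grothendieck's criterion. Lemma 2 gives $(\mathrm D_w)$ with $K=\Sigma$. ∎

Case (a) is essentially the known reflexive result [7], adapted to $h$ and $\phi$. The use of $\mathfrak b$ in case (c) follows a known idea from the study of subspaces of WCG spaces; see Avilés [2].

**COROLLARY 1.** *If $E^*$ is weak\* separable, then each of $(\mathrm D_s)$ and $(\mathrm D_w)$ is exact in $E$ if and only if $E$ has* (C). *If $E=Z^*$ with $Z$ a separable Banach space, this happens if and only if $Z$ contains no isomorphic copy of $\ell_1$.*

*Proof.* The first assertion follows from Theorems 4 and 5. For the second, a countable dense subset of $Z$ is total for $E$. It remains to use the known criterion for (C) in such duals (see [16]), whose proof we recall.

If $Z$ contains $\ell_1$, then $\ell_\infty$ is a quotient of $E$, and $\ell_\infty$ contains $\ell_1(\omega_1)$. The closed convex hulls of the tails of the unit vector basis show that $\ell_1(\omega_1)$ fails (C). Since (C) passes to closed subspaces and quotients, $E$ fails it too.

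If $Z$ does not contain $\ell_1$, every point in the weak\* closure of a bounded subset of $E^*$ is the weak\* limit of a sequence from that subset [4, 15]. Suppose that $E$ fails (C), and take the families of Lemma 3. A weak\* cluster point $f$ of the net $(f_\alpha)$ vanishes at every $y_\beta$. But $f$ is the limit of some sequence $(f_{\alpha_n})$, so $f(y_\beta)\ge1$ for $\beta\ge\sup_n\alpha_n$, a contradiction. ∎

Thus neither condition is exact in $\ell_\infty$, in $L_\infty[0,1]$, or in the space of measures $C[0,1]^*$. Both are exact in the nonseparable dual of the James tree space [14].

**COROLLARY 2.** *Let $E$ be WCG. Then $(\mathrm D_s)$ is exact in $E$ if and only if $E$ is separable. Condition $(\mathrm D_w)$ is exact in $E$ if and only if $E$ is reflexive or $\operatorname{dens}E<\mathfrak b$.*

*Proof.* Put $\kappa=d^*(E)+\aleph_0$. A total set embeds a generating weakly compact set homeomorphically in $\mathbb R^\kappa$. That compact set therefore has a weakly dense subset of cardinality at most $\kappa$, whose linear span is norm dense in $E$. So $\operatorname{dens}E\le\kappa$. Conversely, $d^*(E)\le\operatorname{dens}E$ in every Banach space. Now apply Theorems 4 and 5. ∎

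**COROLLARY 3.** *The following statements are equivalent, and hence each is independent of ZFC.*

(a) *$\mathfrak b=\omega_1$.*

(b) *$(\mathrm D_w)$ is exact precisely in those Banach spaces which are reflexive, or have both property* (C) *and a weak\* separable dual.*

(c) *$(\mathrm D_w)$ is not exact in $c_0(\omega_1)$.*

*Proof.* Theorem 5 gives (a)⇒(b). The space $c_0(\omega_1)$ is not reflexive and has no countable total set, so (b)⇒(c). It is WCG of density $\omega_1$, so Corollary 2 gives (c)⇒(a). ∎

We finish with the conditions of Fan type.

**THEOREM 6.** (i) *$(\mathrm F_w)$ is exact in $E$ if and only if $E$ is reflexive.*

(ii) *$(\mathrm F_s)$ is exact in $E$ if and only if $E$ is reflexive and separable.*

*Proof.* Part (i) follows from Theorem 3 and the proof of case (a) of Theorem 5.

If $(\mathrm F_s)$ is exact, then $E$ is reflexive by Theorem 3, and has a countable total set by Theorem 2(i). By reflexivity the span of that set is norm dense in $E^*$. So $E$ is separable.

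Conversely, let $E$ be reflexive and separable, and let $\Sigma$ be nonempty and norm compact. Intersecting the half-spaces in (10) with $X$ and with the balls $nB_E$, we write $X\setminus\Sigma$ as a union of weakly compact sets $L_k$, $k\in\mathbb N$. By Lemma 1(iv), $L_k$ is covered by the relatively weakly open sets $X\setminus M(x)$ with $\operatorname{dist}(x,\Sigma)<1/k$. Let $D_k$ be a finite set of such points which gives a subcover. Each neighborhood of $\Sigma$ contains all but finitely many $D_k$, so $\Sigma\cup\bigcup_kD_k$ is norm compact. Then $(\mathrm F_s)$ holds with its closed convex hull as $X_0$ and with $K=\Sigma$. ∎

*Remark 1.* Theorems 4 and 6 measure what is gained by passing from $X_0$ to $\operatorname{co}(X_0\cup\{y\})$. In a separable reflexive space, $(\mathrm D_s)$ and $(\mathrm F_s)$ cover the same admissible triples. In a separable nonreflexive space, such as $c_0$ or $L_1[0,1]$, even $(\mathrm F_w)$ misses a regular pair, while $(\mathrm D_s)$ covers every admissible triple with a nonempty compact solution set.

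*Remark 2.* The coercivity hypothesis of [8, Theorem 4] is $(\mathrm D_s)$ with $\psi$ in place of $\phi$. By Lemma 1(ii), the two are equivalent for admissible triples. Regular pairs satisfy the other hypotheses of that theorem, so the examples of Theorems 1 and 2 apply to it as well.

*Remark 3.* Theorems 4 and 6 are complete characterizations in ZFC. For $(\mathrm D_w)$, Theorem 5 leaves undecided only the spaces which have (C), are not WCG, and satisfy $\omega_1\le d^*(E)<\mathfrak b$. There are no such spaces when $\mathfrak b=\omega_1$, in particular under the continuum hypothesis.
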